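# Locating a Semi-Obnoxious Facility – A Complexity Dichotomy for Polyhedral Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over $\mathbb R^n$ of a weighted sum of distances to attraction points minus a weighted sum of distances to repulsion points. Distances are measured by a finite system of rational polyhedral gauges, given as sums of maxima of linear forms, and each gauge may be used both for attraction and for repulsion. We show that the complexity of this D.C. problem is governed by the size $c$ of a longest circuit among the edge directions of the dual unit balls. Given $c$, an instance of length $L$ can be solved exactly in time $L^{O(c^2)}$, whatever the dimension. If $\mathrm{FPT}\neq\mathrm{W}[1]$, the problem is polynomially solvable on a recursively enumerable class of gauge systems if and only if $c$ is bounded on the class. Under the Exponential Time Hypothesis, the best exponent of the running time for a fixed system is at least linear and at most quadratic in $c$, and both orders occur.

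*Keywords:* Locational analysis, obnoxious facilities, D.C. optimization, polyhedral gauges, circuits, computational complexity

## 1. Introduction

An airport or a waste treatment plant should be close to its users and far from the people it disturbs. A standard model for such a *semi-obnoxious facility* is the Weber problem with attraction and repulsion [3, 8]. Its objective is a difference of two convex functions and may have many local minima.

For polyhedral gauges the problem can be solved exactly, by means of the grid structure found by Durier and Michelot [9] for the classical Weber problem. Nickel and Dudenhöffer [18] gave polynomial algorithms in the plane. Wagner, Martínez-Legaz and Tammer [23] treated mixed polyhedral gauges in $\mathbb R^n$. Using Toland–Singer duality, they obtained a finiteness criterion and reduced the problem to one linear program for each dual grid point. They left the question of complexity to later work. Further exact methods rely on polyhedral projection [16] or on concave minimization [4], and Manhattan distances, for which the coordinates decouple, are treated in [22].

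The number of grid points can be exponential in $n$, and for arbitrary gauges no efficient method is to be expected. Indeed, the finiteness criterion of [23] includes the zonotope containment problem, which is coNP-complete [15] and whose complement is W[1]-hard with respect to the dimension [11]. In these hardness results, however, the difficult instance is encoded in the unit balls. In a location model the distances are chosen first, and the data are the existing facilities and their weights. This leads to the question of *which distances make the problem tractable*.

We answer this question for rational polyhedral gauges, when every available gauge may be assigned to facilities of either kind. Let $c$ be the largest size of a minimal linearly dependent set of edge directions of the dual unit balls, with $c=2$ if there is none. We prove the following.

* Given $c$, an instance of length $L$ with $k$ edge directions and $\overline M$ attraction points can be solved in time $(3k\overline M)^{c(c-1)/2}L^{O(1)}$. The exponent does not depend on the dimension (Theorem 5.2).
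* If $\mathrm{FPT}\ne\mathrm W[1]$, there are no other tractable cases. A recursively enumerable class of gauge systems admits a polynomial algorithm exactly when $c$ is bounded on it. We also describe these classes explicitly (Theorem 5.3).
* Under the Exponential Time Hypothesis, *every* fixed system requires time $L^{\Omega(c)}$, and some norms require time $L^{\Omega(c^2)}$. So the quadratic exponent of the algorithm is optimal up to a constant factor (Theorem 5.4).
* Among the polyhedral norms invariant under permutations and sign changes of the coordinates, all but the multiples of the Manhattan norm have $c>n/2$ (Corollary 5.5).

The form of the classification is modelled on Grohe's dichotomy for constraint satisfaction [12]. The algorithm alternates branching and decomposition, an idea that goes back at least to [10]. It is known that matroids with short circuits have shallow decompositions: see Seymour's argument in [6] and the papers [5, 14]. This has been applied to integer programming in [2]. In those results the decomposition may be chosen freely. We need a quadratic depth bound relative to a *prescribed* basis, because the basis is dictated by an unknown optimal location.

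The lower bounds start from the $r$-SUM problem [1, 7, 20]. They use distant facilities to isolate single edges of a dual ball. The quadratic bound also uses the slopes of the objective to multiply numbers.

Section 2 specifies the model and Section 3 collects the necessary background. In Section 4 we analyse gauges with short circuits and construct hard instances from long ones. Section 5 contains the algorithm and the classification.

## 2. The Model

A polyhedral gauge on $\mathbb R^n$ is the support function
$$\gamma(x)=\max_{y\in B_\gamma^*}\langle y,x\rangle$$
of a polytope $B_\gamma^*$ with the origin in its interior, the *dual unit ball*. A *gauge system* is a finite non-empty set $\Gamma$ of rational polyhedral gauges on the same space $\mathbb R^n$. Each gauge is encoded in the form
$$\gamma(x)=\sum_i\max_{p\in P_i}\langle p,x\rangle \tag{1}$$
with finite sets $P_i\subseteq\mathbb Q^n$, so that $B^*_\gamma=\sum_i\operatorname{conv}P_i$. This includes a dual ball given by its vertices, as well as the usual formula for the Manhattan norm.

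An instance over $\Gamma$ consists of rational attraction points $\overline a^1,\dots,\overline a^{\overline M}$ and repulsion points $\underline a^1,\dots,\underline a^{\underline M}$, where $\overline M,\underline M\ge1$. Each point has a positive rational weight and a gauge from $\Gamma$. As in [23], the problem is
$$\alpha:=\inf_{x\in\mathbb R^n}F(x),\qquad F:=g-h, \tag{P}$$
where
$$g(x):=\sum_{m=1}^{\overline M}\overline w_m\overline\gamma_m(x-\overline a^m),\qquad h(x):=\sum_{m=1}^{\underline M}\underline w_m\underline\gamma_m(x-\underline a^m).$$

To *solve* (P) means to compute $\alpha$ and, if $\alpha>-\infty$, a minimizer. Algorithms are deterministic, and $L$ denotes the binary length of the input, including $\Gamma$. For a fixed system we define the *exponent*
$$\omega(\Gamma):=\inf\{\sigma\ge 0\mid \text{(P) over }\Gamma\text{ can be solved in time }O(L^\sigma)\}.$$
The constant in $O(L^\sigma)$ may depend on $\Gamma$. Since the input has to be read, $\omega(\Gamma)\ge1$. Throughout, $O(1)$ stands for an absolute constant.

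## 3. Preliminaries

### 3.1. Circuits and Tree-Depth

We use some elementary notions from matroid theory [19]. Let $K$ be a finite family of vectors $u_e$; we identify a vector with its index $e$. The *dependencies* of $K$ form the space
$$D(K):=\Big\{\beta\in\mathbb R^K\ \Big|\ \sum_e\beta_eu_e=0\Big\}.$$
A *circuit* is a minimal linearly dependent subfamily. It supports a non-zero dependency, which is unique up to scaling. The *components* of $K$ are the parts of the finest partition of its non-zero vectors for which the sum of the spans of the parts is direct.

Let $J\subseteq K$ be a basis of $\operatorname{span}K$. The *support* of a vector is the set of elements of $J$ that occur in its expansion. Each $e\in K\setminus J$ forms a *fundamental circuit* together with its support. The dependencies $\xi^e$ of these circuits are a basis of $D(K)$.

Let $G(K,J)$ be the graph on $J$ in which two elements are adjacent if both lie in the support of some vector of $K$. The components of $K$ correspond to the connected components of this graph. For $S\subseteq J$, the *contraction* $K/S$ arises from $K\setminus S$ by erasing the coordinates in $S$. Thus
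$$G(K/S,J\setminus S)=G(K,J)-S.$$

The *tree-depth* $\operatorname{td}G$ of a graph [17] is $0$ if $G$ has no vertices, and $1+\min_v\operatorname{td}(G-v)$ if $G$ is connected. In general it is the maximum over the connected components. Hence $\operatorname{td}G\le|S|+\operatorname{td}(G-S)$. Equivalently, $\operatorname{td}G$ is the least height of a rooted forest on the vertices in which any two adjacent vertices are *comparable*, i.e., one is an ancestor of the other. The height is the largest number of vertices on a root-to-leaf path.

### 3.2. Edge Directions and Grid Points

**Definition 3.1.** Let $U=U(\Gamma)$ contain one non-zero rational vector from each line through the origin that is parallel to an edge of some $B^*_\gamma$, $\gamma\in\Gamma$. The *circumference* $c(\Gamma)$ is the largest size of a circuit of $U$. If $U$ has no circuit, we put $c(\Gamma):=2$.

The set $U$ spans $\mathbb R^n$. The edge directions of a Minkowski sum are those of its summands. Therefore $U$ can be computed from (1) in polynomial time by linear programming, and $k:=|U|\le L^2$. For a basis $J\subseteq U$ and $R>0$ we write
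$$\|x\|_J:=\sum_{b\in J}|\langle b,x\rangle|,\qquad Q(J,R):=\{x\mid |\langle b,x\rangle|\le R\text{ for all }b\in J\}.$$

Let $u\in U$. Choose an edge $[p-\kappa u,\,p+\kappa u]$ of some $B_\gamma^*$, with $\kappa>0$, and a rational vector $z$ that exposes exactly this edge. Then there is $\varepsilon>0$ such that
$$\gamma(\rho z+x)=\rho\gamma(z)+\langle p,x\rangle+\kappa|\langle u,x\rangle|\qquad(\rho>0,\ \|x\|_\infty\le\rho\varepsilon). \tag{2}$$
Indeed, near $z$ the maximum defining $\gamma$ is attained at an end point of the edge, and $\gamma$ is positively homogeneous.

**Example 3.2.** Take a connected simple graph on $\{0,1,\dots,n\}$, put $x_0:=0$, and let $\gamma(x)$ be the sum of $|x_i-x_j|$ over its edges $ij$. The dual ball is a zonotope. Its edge directions correspond to the edges of the graph, and the circuits correspond to the cycles. For $n\ge3$ the norms
$$\|x\|_1,\qquad \|x\|_1+\sum_{i=2}^n|x_i-x_1|,\qquad \|x\|_1+\sum_{i=2}^n|x_i-x_{i-1}|$$
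have circumference $2$, $4$ and $n+1$, respectively. The last two will fall on opposite sides of the dichotomy.

Let $\mathcal H$ be a finite set of affine hyperplanes. Its *cells* are the closures of the connected components of $\mathbb R^n\setminus\bigcup\mathcal H$. Its *flats* are $\mathbb R^n$ and the non-empty intersections of its members. A flat consisting of one point is a *vertex*.

We call $(f,\mathcal H,\mathcal H_0)$ an *admissible triple* if

* $\mathcal H_0\subseteq\mathcal H$ are finite sets of rational hyperplanes with normals in $U$, and the normals of $\mathcal H_0$ span $\mathbb R^n$;
* $f:\mathbb R^n\to\mathbb R$ is affine on each cell of $\mathcal H$ and concave on each cell of $\mathcal H_0$.

The next statement is a version of the known discretization results [18, 23].

**Lemma 3.3.** *(i) Let $\mathcal H$ consist of all hyperplanes with normal in $U$ through an attraction or repulsion point, and $\mathcal H_0$ of those through an attraction point. Then $(F,\mathcal H,\mathcal H_0)$ is admissible, and $|\mathcal H_0|\le k\overline M$.*

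*(ii) If $(f,\mathcal H,\mathcal H_0)$ is admissible and $f$ is bounded below, then $f$ attains its minimum at a vertex of $\mathcal H_0$.*

**Proof.** (i) A gauge is linear on the normal cone of each vertex of its dual ball, and each facet of this cone is orthogonal to an edge. Hence $g$ is affine on the cells of $\mathcal H_0$, and the convex function $h$ is affine on the cells of $\mathcal H$.

(ii) The cells of $\mathcal H_0$ contain no lines. A concave function that is bounded below on such a polyhedron attains its minimum at an extreme point [21, Corollary 32.3.4]. □

### 3.3. Complexity Assumptions

In the problem *$r$-SUM* one is given finite non-empty sets $A_1,\dots,A_r\subseteq\mathbb Z$, of total encoding length $N$. The question is whether $t_1+\dots+t_r=0$ for some $t_i\in A_i$. The *Exponential Time Hypothesis* (ETH) asserts that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$.

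**Proposition 3.4** ([1, 7], [13, 20]). *(i) $r$-SUM is $\mathrm W[1]$-hard with parameter $r$. Thus, if $\mathrm{FPT}\neq\mathrm W[1]$, it cannot be decided in time $C(r)N^{O(1)}$ with a computable function $C$.*

*(ii) Under ETH there are $\delta_0>0$ and $r_0$ such that, for each fixed $r\ge r_0$, $r$-SUM cannot be decided in time $O(N^{\delta_0r})$.*

We recall the derivation of (ii). By the sparsification lemma [13] and the textbook reduction from 3-SAT, ETH gives $s'>0$ such that Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be decided in time $O(2^{s'\nu})$. Split the numbers evenly into $r$ groups, list the subset sums of each group, and subtract the target from one list. This gives an instance of $r$-SUM with $N=O(\nu2^{\nu/r})$. So one may take $\delta_0=s'/2$ and $r_0=\lceil 2/s'\rceil$.

## 4. Structural Results

We first show that short circuits force the gauges to decompose. We then show that long circuits can be used to encode $r$-SUM.

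### 4.1. Gauges with Short Circuits

**Theorem 4.1 (Depth Bound).** *Let $c\ge2$, and let $K$ be a finite family of vectors whose circuits have at most $c$ elements. Then, for every basis $J\subseteq K$,*
$$\operatorname{td}G(K,J)\le\binom c2 .$$

**Proof.** We may assume that $K$ consists of a single component and that $|K|\ge2$. Then $D(K)\ne\{0\}$.

Let $\ell$ be a non-zero linear functional on $D(K)$. Call a circuit *$\ell$-visible* if $\ell$ does not vanish on its dependency. Since the vectors $\xi^e$ span $D(K)$, some fundamental circuit
$$C=S\cup\{e\},\qquad \emptyset\ne S\subseteq J,$$
is $\ell$-visible. Let $\lambda=\lambda(K,\ell)$ be the largest size of an $\ell$-visible circuit. Then $2\le\lambda\le c$ and $|S|\le\lambda-1$. We prove by induction on $|K|$, for all $\ell$ simultaneously, that
$$\operatorname{td}G(K,J)\le\binom\lambda2. \tag{3}$$

Let $K'$ be a component of $K/S$. Note that $e\notin K'$, because $u_e\in\operatorname{span}S$. As $G(K,J)$ is connected, the support of some $e'\in K\setminus J$ meets $J\cap K'$ and contains an element $s\in S$. Then $e'\in K'$, and so $|K'|\ge2$.

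Every $\beta\in D(K')$ extends uniquely to a dependency $\tilde\beta\in D(K)$ supported in $K'\cup S$. Put $\ell'(\beta):=\tilde\beta_s$. This functional is non-zero, since it does not vanish on the restriction of $\xi^{e'}$ to $K'$. We claim that
$$\lambda(K',\ell')\le\lambda-1. \tag{4}$$

Let $C'$ be an $\ell'$-visible circuit of $K'$, with dependency $\beta$. A dependency of $K$ supported in $C\cup C'$ restricts on $C'$ to a multiple of $\beta$. Hence these dependencies form the two-dimensional space spanned by $\tilde\beta$ and $\xi^e$. In this space consider
$$\tilde\beta\qquad\text{and}\qquad \hat\beta:=\tilde\beta-\frac{\tilde\beta_s}{\xi^e_s}\,\xi^e .$$
The first vector vanishes at $e$ but not at $s$, and the second vanishes at $s$ but not at $e$. Within the two-dimensional space, each is determined up to scaling by its zero at $e$ or $s$. So both supports are circuits of $K$, and both properly contain $C'$.

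The difference $\tilde\beta-\hat\beta$ is a non-zero multiple of $\xi^e$, on which $\ell$ does not vanish. Thus at least one of the two circuits is $\ell$-visible. It follows that $|C'|+1\le\lambda$, which proves (4).

By (4) and the induction hypothesis, every connected component of $G(K,J)-S$ has tree-depth at most $\binom{\lambda-1}2$. Consequently
$$\operatorname{td}G(K,J)\le(\lambda-1)+\binom{\lambda-1}2=\binom\lambda2 .$$
This includes the case $S=J$, in which no induction hypothesis is needed. □

**Lemma 4.2.** *Let $f$ be affine on each cell of a finite set of hyperplanes with normals in $U$. If $\langle u,v\rangle\langle u,v'\rangle=0$ for all $u\in U$, then*
$$f(z+v+v')-f(z+v)-f(z+v')+f(z)=0\qquad(z\in\mathbb R^n).$$

**Proof.** Consider the map $(s,t)\mapsto z+sv+tv'$. The preimage of each hyperplane is empty, the whole plane, or a line parallel to a coordinate axis. These lines cut $[0,1]^2$ into rectangles, each of which is mapped into a cell. The mixed difference of $f$ over each rectangle is zero, and summation gives the assertion. □

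**Definition 4.3.** A gauge system $\Gamma$ is *$d$-nested* if there are linear coordinates on $\mathbb R^n$ and a rooted forest of height at most $d$ on their indices with the following property: each $\gamma\in\Gamma$ is a sum of functions, each of which depends only on the coordinates along one root-to-leaf path.

For example, $\gamma(x^0,\dots,x^t)=\sum_{i=1}^t\gamma_i(x^0,x^i)$ is $(a+b)$-nested for any number $t$ of rational polyhedral gauges $\gamma_i$ on $\mathbb R^a\times\mathbb R^b$.

**Proposition 4.4.** *Every gauge system $\Gamma$ is $\binom{c(\Gamma)}2$-nested. Conversely, if $\Gamma$ is $d$-nested, then $c(\Gamma)\le2^d$.*

**Proof.** Choose a basis $J\subseteq U$ and use the coordinates $\langle b,x\rangle$, $b\in J$. By Theorem 4.1 there is a forest of the required height in which the support of every $u\in U$ is a chain. Number its nodes $1,\dots,n$ so that ancestors come first. Let $I_i$ consist of $i$ and its ancestors, and let $x_I$ denote $x$ with the coordinates outside $I$ set to zero.

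The nodes in $\{1,\dots,i\}\setminus I_i$ are incomparable with $i$. Hence Lemma 4.2 gives
$$\gamma(x_{\{1,\dots,i\}})-\gamma(x_{\{1,\dots,i-1\}})=\gamma(x_{I_i})-\gamma(x_{I_i\setminus\{i\}}).$$
Summing over $i$ yields the required decomposition.

Conversely, let $\Gamma$ be $d$-nested. Then all mixed differences of its gauges in two incomparable coordinates vanish. By (2), no form $\langle u,\cdot\rangle$ with $u\in U$ can involve two such coordinates. So the support of each $u$ is a chain.

We show by induction on $d$ that a circuit of vectors supported on chains has at most $2^d$ elements. For $d=0$ all vectors are zero, and circuits have one element. For $d\ge1$, a circuit is supported in a single tree. Erase the coordinate of its root. The dependencies of the resulting family form a space of dimension at most two, which contains a vector of full support. The family is therefore covered by at most two fundamental circuits, each with at most $2^{d-1}$ elements. □

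### 4.2. Realization of Prescribed Objective Functions

The following theorem holds for all rational polyhedral gauges, whether or not they are sums of functions of one variable.

**Theorem 4.5 (Realization Result).** *Let $J\subseteq U(\Gamma)$ be a basis, let $R>0$ be rational, and put $Q:=Q(J,R)$. Let*
$$\Phi(x)=\sum_{u\in U}\varphi_u(\langle u,x\rangle), \tag{5}$$
*where the functions $\varphi_u:\mathbb R\to\mathbb R$ are continuous and piecewise affine, and are given by their rational breakpoints and pieces. Then one can construct an instance of* (P) *over $\Gamma$ with*
$$F=\Phi\ \text{ on }Q\qquad\text{and}\qquad\alpha=\min_Q\Phi .$$
*The construction takes time $C(\Gamma)N^{O(1)}$, where $N$ is the encoding length of $R$ and the $\varphi_u$, and $C$ is computable.*

**Proof.** All Lipschitz constants refer to $\|\cdot\|_J$ and to the whole space. We use three kinds of terms.

*Kinks.* Let $u\in U$ and $t\in\mathbb Q$. With the data of (2), put $a:=tu/\langle u,u\rangle-\rho z$. For sufficiently large $\rho$, the function $\gamma(x-a)$ agrees on $2Q$ with $\kappa|\langle u,x\rangle-t|$ plus an affine function.

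*Linear functions.* Fix $\gamma_0\in\Gamma$, with Lipschitz constant $\Lambda_0$. For each vertex $y$ of its dual ball choose a rational $z^y$ that exposes exactly $y$. There is $\rho_0$ such that
$$\gamma_0(x+\rho z^y)=\rho\gamma_0(z^y)+\langle y,x\rangle\qquad(x\in2Q,\ \rho\ge\rho_0).$$
The origin is interior to the dual ball, so every vector is a non-negative combination of the vertices. Hence any linear function on $2Q$ can be produced, up to a constant, by attraction points alone.

*Constants.* Fix one vertex $y$. Given $\eta\in\mathbb Q$, choose $\rho,\rho'\ge\rho_0$ with $(\rho-\rho')\gamma_0(z^y)=\eta$. Then
$$Z_\eta(x):=\gamma_0(x+\rho z^y)-\gamma_0(x+\rho'z^y)$$
equals $\eta$ on $2Q$. It has the Lipschitz constant $2\Lambda_0$, independently of $\eta$.

Each $\varphi_u$ is an affine function plus a linear combination of functions $|\cdot-t|$. The first two kinds of terms therefore give a signed sum of distances $F_0$ such that $F_0-\Phi$ is constant on $Q$.

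It remains to control the objective outside $Q$. For $x\in\mathbb R^n$, let $\hat x\in Q$ be obtained by truncating each coordinate $\langle b,x\rangle$ to $[-R,R]$. Then
$$\|x-\hat x\|_J=\sum_{b\in J}\Big(\tfrac12|\langle b,x\rangle-R|+\tfrac12|\langle b,x\rangle+R|-R\Big).$$
All kinks here have positive coefficients. So there are a sum of distances $\Psi$ with *positive* weights and a constant $\Psi_0$ such that $\Psi(x)=\Psi_0+\|x-\hat x\|_J$ on $2Q$. For any $x$, an initial part of the segment from $\hat x$ to $x$ lies in $2Q$, and all points of the segment have the truncation $\hat x$. Since $\Psi$ is convex, we obtain
$$\Psi(x)\ge\Psi(\hat x)+\|x-\hat x\|_J\qquad(x\in\mathbb R^n). \tag{6}$$

Let $\Lambda_1$ be a Lipschitz constant of $F_0$, and put
$$F:=F_0+(\Lambda_1+2\Lambda_0)\Psi+Z_\eta,$$
with $\eta$ chosen so that $F=\Phi$ on $Q$. By (6), $F(x)\ge F(\hat x)$ for all $x$. Hence $\alpha=\min_Q\Phi$.

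The data in (2), the vectors $z^y$, Lipschitz constants of the gauges, and non-negative representations of the signed unit vectors by the vertices $y$ can all be computed from $\Gamma$ alone. Given these, we use one facility for each breakpoint and a number of further facilities that depends only on $\Gamma$. Their positions and weights are given by the explicit rational expressions above, and have bit length $C(\Gamma)N^{O(1)}$. □

### 4.3. Gauges with Long Circuits

**Theorem 4.6.** *Let $r\le c(\Gamma)$ and $c(\Gamma)\ge3$. An instance of $r$-SUM can be transformed, in time $C(\Gamma)N^{O(1)}$ with $C$ computable, into an instance of* (P) *over $\Gamma$ such that $\alpha=0$ if the answer is yes, and $\alpha\ge1$ otherwise.*

**Proof.** By adding sets $\{0\}$ we may assume $r=c(\Gamma)$. Take a circuit $u_1,\dots,u_r$ of $U$, rescaled so that $\sum_iu_i=0$, and put
$$\Phi(x):=\sum_{i=1}^r\operatorname{dist}(\langle u_i,x\rangle,A_i).$$
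Let $J$ be a basis containing $u_1,\dots,u_{r-1}$, and let $R$ exceed the absolute values of all given integers.

If $t_i\in A_i$ and $\sum_it_i=0$, then some $x\in Q(J,R)$ satisfies $\langle u_i,x\rangle=t_i$ for all $i$, and $\Phi(x)=0$. If there is no solution, take any $x$ and let $t_i\in A_i$ be nearest to $\langle u_i,x\rangle$. Then $\Phi(x)\ge|\sum_it_i|\ge1$. Now apply Theorem 4.5. □

One might expect that sums much longer than a longest circuit cannot be encoded. The next theorem shows that they can.

**Theorem 4.7 (Quadratic Encoding).** *For every $q\ge2$ there is a rational polyhedral norm $\gamma_q$ with $q+1\le c(\{\gamma_q\})\le4q$ such that $q^2$-SUM reduces to* (P) *over $\{\gamma_q\}$ in time $C(q)N^{O(1)}$.*

**Proof.** *The norm.* We construct a graph with a root $0$, with $q$ *hubs* $v_1,\dots,v_q$, and with $q^2$ *probes* $v_{is}$, $1\le i,s\le q$. Each hub and each probe is joined to the root by its own path of $q$ edges, called its *leg*. In addition, each probe is adjacent to the root and to all hubs. Let $\gamma_q$ be the norm of this graph as in Example 3.2.

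A cycle contains each leg either completely or not at all, and it has at most two edges at the root. So the legs and the probe–root edges contribute at most $2q$ edges. All other edges join a probe to a hub, and the cycle has at most two of them at each hub. Hence $c\le4q$. A probe's leg and its edge to the root form a cycle of length $q+1$.

The legs form a spanning tree, so their edge directions are a basis $J$. The corresponding coordinates of $x$ are its *increments* along the leg edges, oriented away from the root. We write $x_i$ and $x_{is}$ for the values of $x$ at $v_i$ and $v_{is}$.

*Labelled numbers.* Write the $q^2$ given sets as
$$\{t_{is}(0),\dots,t_{is}(T-1)\},\qquad1\le i,s\le q,$$
repeating entries so that all lists have the same length $T\ge2$. Put
$$E:=qT^q,\qquad \tau_{is}(m):=2E\,t_{is}(m)+mT^{s-1},\qquad \sigma_i(\mu):=\sum_{s=1}^q\tau_{is}(\mu_s)$$
for $\mu\in\{0,\dots,T-1\}^q$.

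The residue of $\sigma_i(\mu)$ modulo $T^q$ has the base-$T$ digits $\mu_1,\dots,\mu_q$. Thus each $\sigma_i$ is injective. In a sum $\sum_i\sigma_i(\mu^i)$, the labels $mT^{s-1}$ contribute a number in $[0,E)$. Therefore
$$\sum_{i,s}t_{is}(\mu^i_s)=0\quad\Longleftrightarrow\quad\Big(\sum_i\sigma_i(\mu^i)\Big)^2<E^2. \tag{7}$$
Put $W:=q\max|\tau_{is}(m)|$ and $\Delta:=5W$. Then $|\sigma_i|\le W$.

*Regular and consistent points.* On the $j$-th edge of the leg of $v_i$ we allow the increments $\tau_{ij}(m)$, $0\le m<T$. On the leg of $v_{is}$ we allow the same increments, except that on its $s$-th edge we use $\tau_{is}(m)+\Delta m$ instead. Call $x$ *regular* if all its increments are allowed. The regular points are given by arbitrary choices of index vectors $\mu^i$ and $\nu^{is}$, and they satisfy
$$x_i=\sigma_i(\mu^i),\qquad x_{is}=\sigma_i(\nu^{is})+\Delta\nu^{is}_s .$$

Call a regular point *consistent* if all differences $x_{is}-x_i$ lie in $Y:=\{0,\Delta,\dots,(T-1)\Delta\}$. Since $|\sigma_i(\nu^{is})-\sigma_i(\mu^i)|\le2W<\Delta$ and $\sigma_i$ is injective, this holds exactly when $\nu^{is}=\mu^i$ for all $i,s$.

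*Multiplication.* Define $\psi_{is}$ on $T$ disjoint intervals by
$$\psi_{is}(\Delta m+\theta):=\tau_{is}(m)\,\theta\qquad(0\le m<T,\ |\theta|\le2W).$$
Extend it continuously, by linear interpolation between the intervals and by constants outside them. Put
$$\Theta(x):=\sum_{i,s,j=1}^q\big[\psi_{is}(x_{is})-\psi_{is}(x_{is}-x_j)\big].$$
At a consistent point, $x_{is}=\Delta\mu^i_s+x_i$, and so the bracket equals $\tau_{is}(\mu^i_s)\,x_j$. Summing first over $s$ gives
$$\Theta(x)=\sum_{i,j}x_ix_j=\Big(\sum_i\sigma_i(\mu^i)\Big)^2. \tag{8}$$

*Penalties.* Let $\Pi_1(x)$ be the sum of the distances of the increments from their allowed sets, and let
$$\Pi_2(x):=\sum_{i,s}\operatorname{dist}(x_{is}-x_i,Y).$$
We have $|\Theta|\le4q^3W^2$ everywhere. Put $\Lambda_2:=E^2+4q^3W^2$, let $\Lambda_1$ be a Lipschitz constant of $\Theta+\Lambda_2\Pi_2$ for $\|\cdot\|_J$, and define
$$\Phi:=\Theta+\Lambda_2\Pi_2+\Lambda_1\Pi_1 .$$
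Every term depends only on the difference of $x$ across one edge of the graph, so $\Phi$ has the form (5). Choose $R$ such that $Q=Q(J,R)$ contains all regular points.

Rounding each increment to a nearest allowed value moves $x$ by $\Pi_1(x)$ in the norm $\|\cdot\|_J$, and so does not increase $\Phi$. Hence $\min_Q\Phi$ is attained at a regular point. At a regular point that is not consistent, integrality gives $\Pi_2\ge1$ and thus $\Phi\ge E^2$. By (7) and (8), the $q^2$-SUM instance has a solution if and only if $\min_Q\Phi<E^2$.

Each function of one variable used above has $O(T)$ breakpoints, and all numbers have bit length $C(q)N^{O(1)}$. Theorem 4.5 completes the proof. □

## 5. An Algorithm with an Exponent Independent of the Dimension

The algorithm splits the current flat into independent directions. In each of them it tries every hyperplane that might contain an optimal point, and it stops at a prescribed depth. Theorem 4.1 is needed only in the analysis.

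**Algorithm 5.1** (SEARCH$(A,d)$).

**Input:** An admissible triple $(f,\mathcal H,\mathcal H_0)$ with $f$ bounded below, a flat $A$ of $\mathcal H$, and an integer $d\ge0$.

**Output:** A vertex of $\mathcal H$ in $A$.

1. Choose a vertex $z$ of $\mathcal H$ in $A$. If $d=0$ or $A=\{z\}$, return $z$.
2. Put $V:=A-z$. Let $U|_V$ be the family of the forms $\langle u,\cdot\rangle$, $u\in U$, restricted to $V$. Compute its components $K_1,\dots,K_s$, and put
$$V_j:=\{v\in V\mid\langle u,v\rangle=0\text{ for all }u\in K_i,\ i\ne j\},\qquad A_j:=z+V_j .$$
3. For each $j$, call SEARCH$(A_j\cap H,d-1)$ for every $H\in\mathcal H_0$ whose normal belongs to $K_j$. Among the points returned for this $j$, let $x^j$ have the smallest value of $f$.
4. Return $z+\sum_j(x^j-z)$.

**Theorem 5.2.** *Given an instance of* (P) *over $\Gamma$ and an integer $c\ge c(\Gamma)$, one can solve* (P) *in time*
$$(3k\overline M)^{\binom c2}\,L^{O(1)},\qquad k=|U(\Gamma)|.$$

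**Proof.** *The steps are well defined.* The normals of $\mathcal H$ span $\mathbb R^n$, so a vertex in $A$ can be found by adding hyperplanes greedily. The dual space $V^*$ is the direct sum of the spans of the $K_j$. Hence $V=V_1\oplus\dots\oplus V_s$, and restriction to $V_j$ identifies $\operatorname{span}K_j$ with $V_j^*$. In particular, the intersections in step 3 are non-empty.

Whenever a subset of $U$ spans $\mathbb R^n$, its members in $K_j$ span $\operatorname{span}K_j$ in $V^*$. Applied to the normals of $\mathcal H_0$, this shows that step 3 makes at least one call for each $j$.

Apply the same observation to the hyperplanes through the vertex $z$. It shows that $A_j$ is the intersection of $A$ with those hyperplanes through $z$ whose normals lie in some $K_i$, $i\neq j$. Thus $A_j$ is a flat of $\mathcal H$. Finally, the hyperplanes through the vertex $x^j$ with normals in $K_j$ contain the point of step 4. Taken over all $j$, they determine that point within $A$, so it is a vertex.

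*Cost.* All flats and points that occur are flats and vertices of the original set $\mathcal H$. Their encoding lengths are therefore polynomially bounded, uniformly in the depth of the recursion. Each call needs a polynomial amount of linear algebra and of evaluations of $f$, and it makes at most $|\mathcal H_0|$ further calls. The dimension drops at every level, so there are at most $(n+1)|\mathcal H_0|^d$ calls.

*Correctness.* We prove the following claim by induction on $d$.

> Let $x^*$ minimize $f$ on $A$, and let $J\subseteq U$ restrict to a basis of $V^*$. Suppose that each $b\in J$ is the normal of a hyperplane $H_b\in\mathcal H_0$ through $x^*$, and that $\operatorname{td}G(U|_V,J)\le d$. Then SEARCH$(A,d)$ returns a minimizer of $f$ on $A$.

If $d=0$, then $J=\emptyset$ and $A$ is a point. Now let $\dim A>0$. Repeated use of Lemma 4.2 gives
$$f\Big(z+\sum_jv^j\Big)=f(z)+\sum_j\big(f(z+v^j)-f(z)\big)\qquad(v^j\in V_j). \tag{9}$$
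Write $x^*=z+\sum_jv^j$. By (9), the point $z+v^j$ minimizes $f$ on $A_j$. It lies on $H_b$ for every $b\in J_j:=J\cap K_j$.

The graph $G(K_j,J_j)$ is connected, so some $b\in J_j$ satisfies
$$\operatorname{td}\big(G(K_j,J_j)-b\big)\le d-1.$$
On the direction space of $A_j\cap H_b$, the forms outside $K_j$ vanish and those in $K_j$ give the contraction $K_j/\{b\}$. The induction hypothesis therefore applies to the flat $A_j\cap H_b$, the point $z+v^j$ and the basis $J_j\setminus\{b\}$. It follows that $x^j$ minimizes $f$ on $A_j$. By (9), step 4 returns a minimizer on $A$, and the claim is proved.

By Lemma 3.3(ii), some vertex of $\mathcal H_0$ minimizes $f$ on $\mathbb R^n$. Choose a basis $J$ among the normals of the hyperplanes of $\mathcal H_0$ through it. Theorem 4.1 applies to this basis. Hence SEARCH$(\mathbb R^n,\binom c2)$ returns a global minimizer of $f$.

*Application to* (P). Let $F_\infty$ be the objective obtained by moving all existing facilities to the origin. It is positively homogeneous, and $F-F_\infty$ is bounded. Thus $\alpha>-\infty$ if and only if $F_\infty\ge0$. This is the finiteness criterion of [23, Theorem 4.2], written in terms of support functions.

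To test it, choose a basis $J\subseteq U$, compute from (1) a Lipschitz constant $\Lambda$ of $F_\infty$ for $\|\cdot\|_J$, and put
$$f(x):=F_\infty(x)+\Lambda\sum_{b\in J}\max\{0,|\langle b,x\rangle|-1\}.$$
Then $\min f=\min_{Q(J,1)}F_\infty$, which is negative exactly when $\alpha=-\infty$. We obtain an admissible triple by letting $\mathcal H=\mathcal H_0$ consist of the hyperplanes $\langle u,x\rangle=0$, $u\in U$, and $\langle b,x\rangle=\pm1$, $b\in J$. There are $k+2n\le3k$ of them.

One run of Algorithm 5.1 thus decides finiteness. If $\alpha$ is finite, a second run, on the triple of Lemma 3.3(i), finds a minimizer. □

If $x$ is the minimizer found, then every $y\in\partial h(x)$ solves the Toland–Singer dual problem [23, Proposition 3.3]. Such a subgradient can be read off from (1), so the dual problem is solved within the same time bound.

### 5.1. The Classification

**Theorem 5.3 (Dichotomy).** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. Let $\mathcal G$ be a recursively enumerable class of gauge systems, of arbitrary dimensions. For* (P) *restricted to instances over members of $\mathcal G$, the following statements are equivalent:*

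1. *The problem can be solved in polynomial time.*
2. *The problem can be solved in time $C(\Gamma)L^\sigma$, for some constant $\sigma$ and some computable function $C$.*
3. *$\sup_{\Gamma\in\mathcal G}c(\Gamma)<\infty$.*
4. *There is $d$ such that every $\Gamma\in\mathcal G$ is $d$-nested.*

*The implications $4\Leftrightarrow3\Rightarrow1\Rightarrow2$ hold for every class, without any complexity assumption.*

**Proof.** The equivalence of 3 and 4 is Proposition 4.4. The implication $3\Rightarrow1$ follows from Theorem 5.2, since $k\le L^2$ and $\overline M\le L$. The implication $1\Rightarrow2$ is trivial.

Suppose that 2 holds and 3 fails. Given an instance of $r$-SUM, enumerate $\mathcal G$ until a system with $c(\Gamma)\ge\max\{r,3\}$ appears. This system, and the time needed to find it, are computable functions of $r$ alone. Theorem 4.6 and statement 2 then decide the instance in time $C'(r)N^{\sigma'}$, with $C'$ computable and $\sigma'$ independent of $r$. This contradicts Proposition 3.4(i). □

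The same argument applies to algorithms that only distinguish $\alpha=0$ from $\alpha\ge1$. On the hard side of the dichotomy it therefore also excludes polynomial-time approximation within any multiplicative factor, even for non-negative objectives.

**Theorem 5.4 (Range of the Exponent).** *Every gauge system $\Gamma$ on $\mathbb R^n$ satisfies*
$$\omega(\Gamma)\le\min\Big\{n,\binom{c(\Gamma)}2\Big\}+O(1).$$
*Under ETH there is an absolute constant $\delta>0$ such that*

*(i) $\omega(\Gamma)\ge\delta\,c(\Gamma)$ for every gauge system $\Gamma$;*

*(ii) $\omega(\Gamma)\ge\delta\,c(\Gamma)^2$ for the systems $\Gamma=\{\gamma_q\}$, $q\ge2$, whose circumferences are unbounded.*

**Proof.** The bound $n+O(1)$ is obtained by using the two admissible triples from the proof of Theorem 5.2 and enumerating all vertices of $\mathcal H_0$. The other upper bound is Theorem 5.2.

Suppose that (P) over $\Gamma$ can be solved in time $O(L^\sigma)$, where $\sigma\ge1$. If $c(\Gamma)\ge3$, then Theorem 4.6 decides $c(\Gamma)$-SUM in time $O(N^{a\sigma})$, with an absolute constant $a$. Proposition 3.4(ii) gives
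$$\omega(\Gamma)\ge\frac{\delta_0}{a}\,c(\Gamma)\qquad\text{whenever }c(\Gamma)\ge\max\{3,r_0\}.$$
In the same way, with $a$ enlarged if necessary, Theorem 4.7 gives
$$\omega(\{\gamma_q\})\ge\frac{\delta_0}{a}\,q^2\ge\frac{\delta_0}{16a}\,c(\{\gamma_q\})^2\qquad\text{whenever }q^2\ge r_0.$$
In the remaining cases the circumference is bounded and $\omega\ge1$, so it suffices to decrease $\delta$. □

### 5.2. The Special Case of Symmetric Norms

A norm is called *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the Manhattan norm, the maximum norm, their positive combinations, and the sum of the $j$ largest absolute values of the coordinates.

**Corollary 5.5.** *Let $\gamma$ be a symmetric rational polyhedral norm on $\mathbb R^n$ that is not a multiple of the Manhattan norm. Then $c(\{\gamma\})\ge(n+1)/2$. Under ETH it follows that*
$$\tfrac\delta2\,n\le\omega(\{\gamma\})\le n+O(1).$$

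**Proof.** Write $c:=c(\{\gamma\})$. The set of edge directions has the same symmetries as $\gamma$. If it contained only coordinate directions, then $\gamma$ would be separable by Lemma 4.2, and hence a multiple of the Manhattan norm. So some edge direction $u$ has $s\ge2$ non-zero entries.

Let $u^1,\dots,u^s$ be obtained from $u$ by changing the sign of one non-zero entry. Together with $u$ they span a space of dimension $s$, and $\sum_iu^i=(s-2)u$. For $s\ge3$ these $s+1$ vectors therefore form a circuit. In all cases $c\ge s$.

Now keep $s-2$ of the non-zero entries of $u$ in place, and call the other two $\theta$ and $\theta'$. These two may be moved to any of the remaining $n-s+2$ positions. If $4\le2t\le n-s+2$, arrange $2t$ of these positions in a cycle. For each edge of the cycle, form the vector with $\theta$ at its odd end and $\theta'$ at its even end.

In any dependency among these $2t$ vectors, the coefficients of consecutive edges add up to zero. Conversely, the alternating sum of the vectors vanishes. So they form a circuit. Taking $t$ maximal gives $c\ge n-s+1$, an inequality that is trivial if $n-s+2\le3$.

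Adding the two bounds yields $2c\ge n+1$. The last assertion follows from Theorem 5.4. □

Under ETH, the enumeration of grid points is thus optimal for these norms up to a constant factor in the exponent. Since $\omega\le2c+O(1)$ for them, the linear order in Theorem 5.4(i) cannot be improved.

## 6. Conclusion

Assuming $\mathrm{FPT}\ne\mathrm W[1]$, we have determined the recursively enumerable classes of rational polyhedral gauge systems for which a semi-obnoxious facility can be located in polynomial time. They are the classes with bounded circuits among the edge directions of the dual balls or, equivalently, the classes that are nested to a bounded height. Under ETH the exponent of a fixed system lies between the orders $c$ and $c^2$, and both ends of this range occur.

Two questions are not settled here. The first is the order of $\omega(\Gamma)$ within this range for each individual system. The second concerns models in which attraction and repulsion points must use two different lists of gauges. Theorem 5.2 applies to the union of the lists, but our lower bounds use the same gauges in both roles.
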